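\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ov}{\overline}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal timescales for hierarchical learning in two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an infinitely wide two-layer network trained on a single-index model, with learning rate at most $1$ for the first layer and at most $1/\eps$ for the second. When both rates are maximal, Gerbelot and Mourrat identified the time at which the linear component of the link is learned, and Berthier, Montanari and Zhou predicted the time $\eps^{1/(2k)}$ for the component of degree $k\ge2$. We ask how far these timescales can be improved if the two rates may vary arbitrarily in time below their caps. The linear threshold cannot be improved, not even in its constant. The later ones can: freezing the fast layer once is enough to learn all components up to degree $k$ in time $O(\eps^{1/(k+1)})$. Conversely, no schedule improves on the best affine predictor before a time of order $\eps^{1/3}$. We compute the smallest achievable risk as this time is approached, with its sharp constant, and show that a single pause attains it. For $k\ge3$, each of the exponents $1/3$ and $1/(k+1)$ is the optimal one for a dense set of initial distributions.
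\end{abstract}

\maketitle

\section{Introduction}

Neural networks trained by gradient methods often spend most of their time on plateaus, between which they acquire functions of increasing complexity. It is natural to ask how much of this waiting is forced by the problem, and how much is caused by the choice of learning rates. Answering this requires lower bounds that hold for all choices at once, and hence a model simple enough for such bounds to be proved.

Berthier, Montanari and Zhou \cite{BMZ} proposed a suitable model. A two-layer network in the mean-field regime \cite{CB,MMN} learns a high-dimensional single-index target with unknown link, and its second layer is trained $1/\eps$ times faster than its first. Using matched asymptotic expansions, they predicted that the Hermite components of the link are learned one after the other as $\eps\to0$. The linear component should appear at a time of order $\sqrt\eps\log(1/\eps)$. For $k\ge2$, the component of degree $k$ should appear after a wait of order $\eps^{1/(2k)}$, in a much shorter transition of length $\eps^{1/(k+1)}$.

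Gerbelot and Mourrat \cite{GM} recently proved the prediction for the constant and linear components, with explicit thresholds. They also showed that the learned components act as constraints on the subsequent motion. For a truncated system, they described this constrained motion on the timescale $\eps^{1/4}$, at the onset of the quadratic stage.

In this paper, we determine how far these timescales can be improved through the relative speed of the two layers. We keep the model and the maximal rates of \cite{BMZ,GM}, and allow either layer to be \emph{slowed down} in an arbitrary time-dependent way. We prove that the linear threshold of \cite{GM} is optimal among all such schedules. For the quadratic component, the optimal time is of order $\eps^{1/3}$, which is polynomially shorter than $\eps^{1/4}$. It is reached by pausing the fast layer once, before the linear component has been learned. A longer pause yields all components up to degree $k$ in time $O(\eps^{1/(k+1)})$, the length predicted in \cite{BMZ} for the $k$-th transition alone. Finally, we construct initializations for which the entire link is learned in time $O(\eps^{1/3})$, and others for which no schedule beats $\eps^{1/(k+1)}$.

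\section{Setting}

The target is $\varphi(\langle w_*,Z\rangle)$, where $Z$ is a standard Gaussian vector and $w_*$ is a unit vector. The network is an average of neurons $a\,\sigma(\langle w,Z\rangle)$ with $w$ on the unit sphere. Let $(\varphi_k)_{k\ge0}$ and $(\sigma_k)_{k\ge0}$ be the coefficients of $\varphi$ and $\sigma$ in the orthonormal Hermite basis.

As in \cite{GM}, we work directly with the limit of infinite width and dimension derived in \cite{BMZ}. Neurons are indexed by $\omega\in[0,1]$, and each is described by its outer weight $a(t,\omega)$ and its overlap $s(t,\omega)$ with $w_*$. Writing $\ov f$ for the average of $f$ over the neurons, we define the residuals and the risk by
\[
r_k=\varphi_k-\sigma_k\ov{as^k},\qquad \cR=\frac12\sum_{k\ge0}r_k^2 ,
\]
and we introduce the time-dependent functions
\[
V(y)=\sum_{k\ge0}\sigma_kr_ky^k,\qquad W(y)=(1-y^2)V'(y).
\]
A \emph{schedule} is a pair of measurable functions $u,v:\mathbb R_+\to[0,1]$. It defines the evolution
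\begin{equation}\label{eq:flow}
\partial_ta=\frac{u(t)}{\eps}\,V(s),\qquad \partial_ts=v(t)\,a\,W(s),\qquad a(0,\cdot)=a_{init},\quad s(0,\cdot)=0 .
\end{equation}
The flow studied in \cite{BMZ,GM} is the case $u=v=1$. A schedule may depend on $\eps$, $\sigma$, $a_{init}$ and even on the unknown link. We study the smallest achievable risk and the optimal learning time,
\[
\cR^*_\eps(t)=\inf_{u,v}\cR(t),\qquad T_\eps(R)=\inf\{t\ge0:\ \cR(t)\le R\text{ for some schedule}\}.
\]
The plateau $\cR_k=\frac12\sum_{j\ge k}\varphi_j^2$ is the risk of the best polynomial of degree less than $k$.

For $A,D>0$, the \emph{pause schedule} $\Pi(A,D)$ has $v=1$ at all times, and $u=1$ except on one interval, where $u=0$. This interval starts when the standard deviation of $a$ first reaches $A$, and has length $D/A^2$.

\medskip\noindent\textbf{Notations.}
We write $f_\perp=f-\ov f$, $\norm f_2=(\ov{f^2})^{1/2}$ and $L=\log(1/\eps)$. With $\beta_0=\norm{a_{init,\perp}}_2$, the \emph{label} of a neuron is $x=a_{init,\perp}(\omega)/\beta_0$. Its law $P$ has mean zero and variance one. Throughout, $\eps$ is sufficiently small. The positive constants $c,C$ may change from line to line, but never depend on $\eps$ or on the schedule. In statements about general schedules, terms $o(1)$ tend to zero with $\eps$ uniformly over schedules. We write $f\asymp\tilde f$ if $cf\le \tilde f\le Cf$.

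\begin{rmk}
Equation \eqref{eq:flow} is understood in integral form. Its right-hand side is locally Lipschitz while $\sup|s|<1$, which gives existence and uniqueness in that region. All our estimates are proved on time intervals where $|s|\le1/2$, so they do not depend on how solutions are continued afterwards.
\end{rmk}

\section{Main results}

We use the hypotheses of \cite{GM}, and exclude only the case in which all neurons coincide.

\medskip\noindent\textbf{Assumption 1.}
\begin{itemize}
\item The function $a_{init}$ is bounded, piecewise continuous and independent of $\eps$, and $\beta_0>0$.
\item The functions $\sigma,\sigma',\varphi$ are square-integrable for the Gaussian measure, and $\sigma_k,\varphi_k>0$ for all $k$.
\end{itemize}

\subsection{Learning the linear component}

For $u=v=1$ and $\alpha\in(0,1)$, \cite[Proposition 3.2]{GM} states that $\ov{as}$ reaches $(1-\alpha)\varphi_1/\sigma_1$ by time $(\frac1{4\sigma_1\varphi_1}+o(1))\sqrt\eps\log(1/\eps)$. No schedule does better.

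\begin{prop}[Optimality of the linear threshold]\label{prop:lin}
For every $\alpha\in(0,1)$ there is a constant $C$ such that, for every schedule,
\[
\inf\Big\{t\ge0:\ \ov{as}(t)\ge(1-\alpha)\frac{\varphi_1}{\sigma_1}\Big\}\ge\frac{1}{4\sigma_1\varphi_1}\sqrt\eps\log\frac1\eps-C\sqrt\eps .
\]
\end{prop}

\subsection{Learning the quadratic component}

Our main lower bound describes the earliest possible exit from the plateau $\cR_2$. It involves the two numbers
\begin{equation}\label{eq:kappa}
\kappa=\max_{0<\ell<1}\frac{\ell^2}{\log\frac1{1-\ell}}\approx0.407,\qquad h=\ov{x^4}-\big(\ov{x^3}\big)^2-1 .
\end{equation}
The maximum is attained at $\ell_*\approx0.715$. The number $h$ is the squared distance in $L^2(P)$ from $x^2$ to the affine functions, so it is positive as soon as the support of $P$ has three points.

\begin{thm}[Speed limit for all schedules]\label{thm:quad}
\leavevmode
\begin{enumerate}
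\item[(a)] There is a constant $C$ such that, for every schedule and every $t\ge0$,
\[
\cR(t)\ge\cR_2-C\Big(\sqrt t+\frac{t^3}{\eps}\Big).
\]
\item[(b)] Let $T=T(\eps)$ satisfy $T/\eps^{2/5}\to\infty$ and $T/\eps^{1/3}\to0$. Then
\[
\cR^*_\eps(T)=\cR_2-\Big(\frac{4}{27}\,\kappa^2\,h\,\varphi_1^4\,\sigma_2^2\varphi_2^2+o(1)\Big)\frac{T^3}{\eps}.
\]
The same expansion holds for the risk of $\Pi(A,D)$, with $1-e^{-\sigma_1^2D}=\ell_*$ and $D/A^2=2T/3$.
\end{enumerate}
\end{thm}

An asymptotically optimal strategy is therefore to keep the fast layer frozen for two thirds of the available time, and to release it when a fraction $\ell_*$ of the linear coefficient has been learned.

\begin{rmk}\label{rmk:compare}
The two standard schedules are polynomially slower. For $u=v=1$ we have $\cR(c\eps^{1/4})\ge\cR_2-C\eps^{1/4}$, in agreement with \cite{BMZ,GM}. If one trains only the first layer and then only the second, then $\cR(t)\ge\cR_2-o(1)$ for $t=o(\eps^{1/5})$. Both facts are checked in Subsection \ref{sec:pfquad}.
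\end{rmk}

\subsection{Learning the components of any degree}

One pause is enough to complete the learning of the quadratic component, and of any given number of further ones.

\begin{thm}[Learning with one pause]\label{thm:pause}
Let $k\ge2$, and suppose that the support of $P$ has at least $k+1$ points. For every $\eta>0$ and every sufficiently small $\lambda>0$, there is a constant $C$ such that, under the schedule $\Pi(\lambda\eps^{-1/(2k+2)},1)$,
\[
\sum_{j\le k}r_j(t)^2+\sum_{j>k}\big(r_j(t)-\varphi_j\big)^2\le\eta\qquad\text{for some }t\le C\eps^{1/(k+1)} .
\]
\end{thm}

At that time the network is close to the Hermite truncation of the target at degree $k$. Together with Theorem \ref{thm:quad}(a), this gives the following.

\begin{cor}\label{cor:main}
Let $k\ge2$ and $\cR_{k+1}<R<\cR_k$, and suppose that the support of $P$ has at least $k+1$ points. Then
\begin{equation}\label{eq:main}
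c\,\eps^{1/3}\le T_\eps(R)\le C\,\eps^{1/(k+1)} .
\end{equation}
In particular, the optimal time to learn the quadratic component is of order $\eps^{1/3}$.
\end{cor}

For $k\ge3$, neither side of \eqref{eq:main} can be improved under Assumption 1.

\begin{thm}[Both exponents are attained]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] In the setting of Corollary \ref{cor:main}, if $P$ has finite support, then $T_\eps(R)\asymp\eps^{1/(k+1)}$.
\item[(b)] Let $\sigma,\varphi,a^0_{init}$ satisfy Assumption 1. There are initial conditions $a_{init}$ satisfying Assumption 1, with laws arbitrarily close to that of $a^0_{init}$ in the weak topology, for which
\[
\lim_{\eps\to0}\cR^*_\eps(C\eps^{1/3})=0
\]
for some constant $C$. For them, $T_\eps(R)\asymp\eps^{1/3}$ for every $R\in(0,\cR_2)$. Their laws are absolutely continuous if that of $a^0_{init}$ is.
\end{enumerate}
\end{thm}

\begin{rmk}
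The optimal exponent thus does not depend on the initialization in degrees one and two, whereas in each higher degree it takes both extreme values on dense sets. We do not determine it for $k\ge3$ and a prescribed continuous law, such as the uniform one. As in \cite{GM}, our statements concern the limiting system and not networks of finite size.
\end{rmk}

\section{Further related works}

\noindent\textbf{Hierarchical learning and the two-timescale regime.}
The closest works are \cite{BMZ,GM}. From them we take the decomposition $a=\ov a+a_\perp$, the planar system $(\beta,\gamma)$ for the linear stage, and the observation that a learned coefficient stays pinned. The scale $s\approx\eps^{1/(2k+2)}$ appears heuristically in \cite{BMZ}, and the construction in Theorem \ref{thm:sharp}(b) is suggested by the growth of a small group of neurons in the simulations of \cite{GM}. Both papers keep the rates constant, and neither proves that a nonlinear component is learned. A convergence theorem with a fast outer layer was obtained in \cite{MB} for a univariate problem.

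\smallskip\noindent\textbf{Layer-wise training and balancedness.}
Many guarantees for index models first train the inner layer and then fit the outer one, see for instance \cite{ABM,BBSS,DLS}. The last step in each of our constructions is a fit of this kind, or a lazy-training argument in the sense of \cite{COB}. Gradient flow keeps homogeneous layers balanced \cite{DHL}, and \cite{Kunin} shows that unbalanced initializations and learning rates can accelerate feature learning. Our pause creates such an imbalance, and Theorem \ref{thm:quad} bounds what can be gained from it.

\smallskip\noindent\textbf{Optimal schedules and speed limits.}
Variational methods for choosing learning rates in multilayer networks go back to \cite{SR}. Recent works treat a single rate in random feature and scaling-law models \cite{BM,Li}, or layer-wise rates over two steps in linear networks \cite{Pang}. General lower bounds on training time in terms of the distance travelled by the weights are discussed in \cite{Ser}. Our inequality \eqref{eq:energy} is of that type, but on its own it only yields the bound $c\sqrt\eps$.

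\section{Outline of the proof}

\subsection{Why a pause helps}
While the linear component is being learned, $a_\perp\approx\beta(t)x$ and $s\approx\gamma(t)x$. This stage ends on the hyperbola $\beta\gamma=\varphi_1/\sigma_1$, where the motion nearly stops. If $g$ is the final value of $\gamma$, the outer layer then fits the component of degree $k$ at a rate of order $g^{2k}/\eps$. Constant rates reach the hyperbola at $g\asymp\eps^{1/4}$. Freezing $\beta$ at a value $A$ leads instead to $g\asymp1/A$, at the price of a time of order $g^2$. The total $g^2+\eps/g^{2k}$ is smallest for $g^2\asymp\eps^{1/(k+1)}$.

\subsection{Ruling out concentration}
Dissipation of the risk gives $\norm s_2\le C\sqrt t$ and $\norm a_2\le C(1+\sqrt{t/\eps})$. The same bounds in the supremum norm would keep $\ov{as^2}$ small until time $\eps^{1/3}$. The $L^2$ bounds do not, since they allow a fraction $\sqrt\eps$ of the neurons to reach $s\approx1$ and $a\approx\eps^{-1/2}$ in time $\sqrt\eps$. We must show that no schedule can single out such a group early on.

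Since there is no explicit trajectory to expand around, we drive $(\beta,\gamma)$ by the true linear residual. Until this residual is of the size of $s$, the system is monotone, and errors can be measured against the variation of $\log\beta$ and of the logarithm of the residual. These are $O(L)$ whatever the schedule. Afterwards the residual stays of the size of $s$, again for every schedule. The sharp constant comes from a planar control problem, solved in Appendix \ref{app}.

\section{Proofs}

\subsection{Estimates valid for every schedule}

A trajectory depends on $\omega$ only through the label. We therefore view $a$ and $s$ as $C^1$ functions of $x$ on the smallest interval containing the support of $P$, with $a(0,x)=\ov a(0)+\beta_0x$. Labels outside the support do not affect the averages. We denote by $\norm\cdot$ the supremum norm on this interval. The derivatives in $x$ satisfy
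\begin{equation}\label{eq:tangent}
\partial_ta_x=\frac u\eps V'(s)s_x,\qquad \partial_ts_x=v\big(W(s)a_x+aW'(s)s_x\big).
\end{equation}
We will use the bound $\norm{f_\perp}\le C\norm{f_x}$ and the identity
\begin{equation}\label{eq:cov}
\ov{f_\perp\tilde f_\perp}=\frac12\iint\big(f(x)-f(x')\big)\big(\tilde f(x)-\tilde f(x')\big)\,dP(x)\,dP(x').
\end{equation}
If $f_x,\tilde f_x\ge0$, this quantity lies between $\min f_x\min\tilde f_x$ and $\max f_x\max\tilde f_x$.

Since $u,v\in[0,1]$, we have
\[
-\partial_t\cR=\frac u\eps\ov{V(s)^2}+v\,\ov{a^2(1-s^2)V'(s)^2}\ge\eps\norm{\partial_ta}_2^2+\norm{\partial_ts}_2^2 .
\]
Consequently,
\begin{equation}\label{eq:energy}
\int_0^tu\norm{V(s)}_2^2\le\eps\cR(0),\qquad \eps\norm{a(t)-a(0)}_2^2+\norm{s(t)}_2^2\le\cR(0)\,t .
\end{equation}
Moreover $\sum r_k^2\le2\cR(0)$. Hence $|\ov a|+|\ov{as}|\le C$, and each derivative of $V$ is bounded by a constant on $[-1/2,1/2]$. Define
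\[
q=\varphi_1-\sigma_1\ov{a_\perp s_\perp}=r_1+\sigma_1\ov a\,\ov s,\qquad X(t)=\sup_{t'\le t}\big(\norm{s(t')}+\norm{s_x(t')}\big).
\]
As long as $X\le1/2$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|V'(y)-\sigma_1q|+|W(y)-\sigma_1q|\le CX\quad\text{and}\quad|W'(y)|\le C\qquad\text{for }|y|\le X.
\end{equation}
If in addition $\norm{a_\perp}_2\ge\min(\beta_0/2,\varphi_1/\sigma_1)$, then
\begin{equation}\label{eq:q}
|\partial_tq+\sigma_1^2Gq|\le CGX,\qquad\text{where }G=\frac u\eps\norm{s_\perp}_2^2+v\norm{a_\perp}_2^2 .
\end{equation}
Indeed, $\partial_t\ov{a_\perp s_\perp}=\frac u\eps\ov{V(s)s_\perp}+v\,\ov{a_\perp aW(s)}$. By \eqref{eq:cov} and the mean value theorem, the first average equals $\norm{s_\perp}_2^2(\sigma_1q+O(X))$. The second equals $\norm{a_\perp}_2^2(\sigma_1q+O(X))$, because $\norm a_2\le C\norm{a_\perp}_2$. The point of \eqref{eq:q} is that the schedule enters the damping and the error through the same factor $G$.

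Let $\beta,\gamma$ solve the linear system
\begin{equation}\label{eq:bg}
\partial_t\beta=\frac u\eps\sigma_1q\gamma,\qquad\partial_t\gamma=v\sigma_1q\beta,\qquad\beta(0)=\beta_0,\quad\gamma(0)=0 .
\end{equation}
For a large constant $K\ge1$, fixed in the next proof, the linear stage ends at the time
\[
t_1=\inf\{t\ge0:\ q(t)\le KX(t)\}.
\]
On $[0,t_1]$ we have $q\ge0$, so $\beta$ and $\gamma$ are nondecreasing.

\begin{lem}[The linear stage]\label{lem:lin}
For every schedule and every $t\le t_1\wedge L^{-6}$,
\begin{gather}
-\partial_tq\ge c\Big(\frac u\eps\gamma^2+v\beta^2\Big)q,\label{eq:L1}\\
\gamma/2\le X\le C\gamma,\qquad\gamma\le C\sqrt t,\qquad\norm a\le C\beta,\qquad\beta\le C\big(1+\sqrt{t/\eps}\big),\qquad\beta\gamma\le C,\label{eq:L2}\\
\norm{a_x-\beta}\le CL^2\gamma\beta,\qquad\norm{s_x-\gamma}\le CL^2\gamma^2,\qquad|\ov s|\le Ct .\label{eq:L3}
\end{gather}
In particular, $q=\varphi_1-\sigma_1\beta\gamma+o(1)$ and $\norm{a_\perp}_2=(1+o(1))\beta$.
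\end{lem}

\begin{proof}
Put $E_a=\norm{a_x-\beta}$, $E_s=\norm{s_x-\gamma}$ and $\xi(t)=\sup_{[0,t]}E_a/\beta$. We work up to the first time at which $X=1/2$ or $\xi=1/4$, and show that it is not reached. Until then, $\norm a\le C\beta$ and $\norm{a_\perp}_2\ge3\beta/4$, so \eqref{eq:taylor} and \eqref{eq:q} apply.

\smallskip\noindent\textbf{Rough bounds.}
By \eqref{eq:tangent} and \eqref{eq:taylor}, we have $\partial_tE_s\le v(\sigma_1qE_a+CX\beta)$. Hence
\begin{equation}\label{eq:Es}
E_s(t)\le\xi(t)\gamma(t)+C\int_0^tvX\beta ,
\end{equation}
with $C$ independent of $K$. Since $X\le q/K$, the last term is at most $C\gamma/K$. We fix $K$ so large that $E_s\le\gamma/2$, and that the error in \eqref{eq:q} is at most $\sigma_1^2G|q|/2$ whenever $|q|\ge KX$.

Now \eqref{eq:cov} gives $\norm{s_\perp}_2\ge\gamma/2$ and $\ov{a_\perp s_\perp}\asymp\beta\gamma$. This yields \eqref{eq:L1}, and also $\beta\gamma\le C$ because $q\ge0$. Furthermore $|\partial_ts|\le Cv\beta q\le C\partial_t\gamma$, so $X\le C\gamma$. The upper bounds on $\beta$ and $\gamma$ in \eqref{eq:L2} follow from \eqref{eq:energy}. Finally, $|\partial_t\ov s|\le C|\ov a|+C\norm aX\le C$.

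\smallskip\noindent\textbf{Two integrals.}
We claim that
\begin{equation}\label{eq:ints}
\int_0^t\frac{u\gamma}{\eps\beta}\le CL,\qquad\int_0^tv\beta\le CL\gamma(t).
\end{equation}
While $q\ge\varphi_1/2$, the integrands are at most $C\partial_t\log\beta$ and $C\partial_t\gamma$ respectively, and $\log(\beta/\beta_0)\le CL$. Once $q\le\varphi_1/2$, we have $\beta\gamma\ge c$, so \eqref{eq:L1} gives
\[
\frac{u\gamma}{\eps\beta}+\frac{v\beta}\gamma=\frac{u\gamma^2/\eps+v\beta^2}{\beta\gamma}\le-C\partial_t\log q .
\]
At such times $q\ge X\ge\gamma/2\ge c/\beta\ge c\sqrt\eps$, and the claim follows.

\smallskip\noindent\textbf{Closing the estimate.}
By \eqref{eq:Es} and \eqref{eq:ints}, $E_s\le(\xi+CLX)\gamma$. From \eqref{eq:tangent} we have $\partial_tE_a\le\frac u\eps(\sigma_1qE_s+CX\gamma)$, and thus, almost everywhere,
\[
\partial_t\frac{E_a}\beta\le\Big(\xi-\frac{E_a}\beta+CLX\Big)\partial_t\log\beta+CX\frac{u\gamma}{\eps\beta}.
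\]
The running maximum $\xi$ increases only when $\xi=E_a/\beta$. Integrating and using \eqref{eq:ints}, we obtain $\xi\le CL^2X$. Since $X\le CL^{-3}$, neither $X=1/2$ nor $\xi=1/4$ is reached, and \eqref{eq:L3} holds. The last two assertions follow from \eqref{eq:cov}.
\end{proof}

From now on we write $g=\gamma(t_1)$. If $t_1\le L^{-6}$, then $q(t_1)=KX(t_1)=o(1)$, so $\beta(t_1)\asymp1/g\to\infty$. Lemma \ref{lem:lin} then gives
\begin{equation}\label{eq:t1}
c\sqrt{\eps/t_1}\le g\le C\sqrt{t_1},\qquad\norm{a(t_1)}+\norm{a_x(t_1)}\le\frac Cg,\qquad\norm{s(t_1)-gx}\le C(L^2g^2+t_1).
\end{equation}

\begin{lem}[The pinned stage]\label{lem:pin}
There is a constant $c_1>0$ such that the following holds for every schedule. Let $t_1\le T\le L^{-6}$ and $N=1/g+g^2T/\eps$. If $NT\le c_1$, then on $[t_1,T]$,
\[
X+|r_1|\le Cg,\qquad\norm a\le CN,\qquad\norm{s-gx}\le Cg\,(L^2g+NT).
\]
\end{lem}

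\begin{proof}
We work as long as $X\le2X(t_1)$ and $|q|\le\varphi_1/2$. Then $X\norm{a_\perp}_2\ge\ov{a_\perp s_\perp}\ge\varphi_1/(2\sigma_1)$, so \eqref{eq:q} applies. It shows that $|q|$ is nonincreasing whenever $|q|>KX$. Since $X$ is nondecreasing and $q(t_1)=KX(t_1)$, we get $|q|\le KX\le Cg$.

By \eqref{eq:taylor}, it follows that $|r_1|+|V'(s)|+|W(s)|\le Cg$. The first equation in \eqref{eq:tangent} and \eqref{eq:t1} give $\norm{a_x}\le CN$, and hence $\norm a\le CN$. In turn, $\norm{\partial_ts}+\norm{\partial_ts_x}\le CgN$, so $s$ and $s_x$ move by at most $CgNT$. As $X(t_1)\ge g/2$, our two conditions hold strictly up to time $T$ if $c_1$ is small. The last bound follows from \eqref{eq:t1} and $t_1\le T\le gNT$.
\end{proof}

We also record the effect of a pause.

\begin{lem}\label{lem:pause}
Fix $D>0$ and let $L^4\le A\le\eps^{-1/5}$. Under $\Pi(A,D)$, the pause ends before $t_1$, and
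\[
t_1=\frac{D+o(1)}{A^2},\qquad g=(1+o(1))\frac{\varphi_1}{\sigma_1A}\big(1-e^{-\sigma_1^2D}\big).
\]
\end{lem}

\begin{proof}
All the times found below are $o(L^{-6})$, so Lemma \ref{lem:lin} applies up to $t_1$. Before the pause, $\eps\beta^2-\gamma^2=\eps\beta_0^2$ and $\beta\le2A$. Thus $\beta\gamma\le4\sqrt\eps A^2=o(1)$ and $q=\varphi_1+o(1)$. The quantity $\beta+\gamma/\sqrt\eps\le2\beta$ grows at the exponential rate $\sigma_1q/\sqrt\eps$. Hence the pause starts before $t_1$, by time $C\sqrt\eps L=o(A^{-2})$, with $\beta=(1+o(1))A$.

During the pause, $\beta$ is constant and $\partial_t(\beta\gamma)=\sigma_1\beta^2(\varphi_1-\sigma_1\beta\gamma+o(1))$. Therefore $q$ stays above $\varphi_1e^{-\sigma_1^2D}-o(1)$, so $t_1$ is not reached. At the end of the pause, $\sigma_1\beta\gamma=\varphi_1(1-e^{-\sigma_1^2D})+o(1)$.

From then until $t_1$, we have $q\ge\gamma/2\ge c/A$, while \eqref{eq:L1} gives $-\partial_t\log q\ge c/(\eps A^2)$. This last period thus has length at most $C\eps A^2L=o(A^{-2})$. During it, $\partial_t\gamma\le C\beta\le C/\gamma\le CA$, so $\gamma$ changes by $o(1/A)$.
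\end{proof}

\subsection{Learning the linear and quadratic components}\label{sec:pfquad}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
Let $t$ be the hitting time in the statement. We may assume that $t\le L^{-6}$. By Lemma \ref{lem:lin}, $\beta\gamma\ge c$ at time $t\wedge t_1$. Up to that time $0\le q\le\varphi_1$, so \eqref{eq:bg} gives $\partial_t(\sqrt\eps\beta+\gamma)\le\sigma_1\varphi_1\eps^{-1/2}(\sqrt\eps\beta+\gamma)$. Hence, at time $t\wedge t_1$,
\[
c\sqrt\eps\le4\sqrt\eps\beta\gamma\le(\sqrt\eps\beta+\gamma)^2\le\eps\beta_0^2\exp\big(2\sigma_1\varphi_1t/\sqrt\eps\big).
\]
Taking logarithms gives the result.
\end{proof}

Expanding the squares in $\cR\ge\frac12\sum_{j\ge k}r_j^2$, and using $\sum\sigma_j\varphi_j<\infty$, we obtain for every $k$
\begin{equation}\label{eq:risk}
\cR\ge\cR_k-C\,\ov{|a||s|^k}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
\textbf{Part (a).} Let $T\le c\eps^{1/3}$ and $\vartheta=T^3/\eps$. If $T\le t_1$, then at time $T$ we have $\norm a\norm s^2\le C\beta\gamma^2\le C\sqrt T$. If $T>t_1$, then \eqref{eq:t1} gives
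\begin{equation}\label{eq:NT}
NT\le C(\sqrt\vartheta+\vartheta),\qquad g^2N\le C(\sqrt T+\vartheta).
\end{equation}
For $c$ small, Lemma \ref{lem:pin} applies and yields $\norm a\norm s^2\le Cg^2N$. In both cases we conclude with \eqref{eq:risk}. For $T>c\eps^{1/3}$, the claimed lower bound is negative if $C$ is large.

\smallskip\noindent\textbf{Part (b): expansion of the risk.}
Now $\vartheta\to0$ and $\sqrt T=o(\vartheta)$. Schedules with $t_1\ge T$ satisfy $\cR(T)\ge\cR_2-o(\vartheta)$ by the above, so suppose that $t_1<T$. By Lemma \ref{lem:pin} and \eqref{eq:NT}, we have $g=o(\vartheta)$ and $g^2N\le C\vartheta$, and uniformly on $[t_1,T]$,
\[
s=g(x+o(1)),\qquad r_1=O(g),\qquad r_2=\varphi_2+o(1).
\]
Let $Q(x)=x^2-\ov{x^3}\,x-1$. It satisfies $\ov Q=\ov{xQ}=0$ and $\ov{x^2Q}=h$. Thus
\[
\ov{QV(s)}=\sigma_1r_1\ov{Qs}+\sigma_2r_2\ov{Qs^2}+O(g^3)=g^2(\sigma_2\varphi_2h+o(1)),
\]
and integrating the equation for $a$ gives
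\[
\ov{aQ}(T)=O(1/g)+(\sigma_2\varphi_2h+o(1))\frac{g^2}\eps\int_{t_1}^Tu .
\]
Next, $s^2-\ov{x^3}\,gs-g^2=g^2(Q+o(1))$. We multiply by $a$ and average. Since $\ov a$ and $\ov{as}$ are bounded, we get $\ov{as^2}=g^2\ov{aQ}+O(g)+o(g^2N)=g^2\ov{aQ}+o(\vartheta)$. Finally,
\[
\frac12\sum_{j\ge1}r_j^2=\cR_2-\sigma_2\varphi_2\ov{as^2}+O(g^2+g^3N+g^4N^2).
\]
Altogether,
\begin{equation}\label{eq:expand}
\cR(T)=\cR_2-\sigma_2^2\varphi_2^2h\,\frac{g^4}\eps\int_{t_1}^Tu+\frac12r_0(T)^2+o(\vartheta).
\end{equation}

\smallskip\noindent\textbf{Part (b): optimization.}
By Lemma \ref{lem:lin}, there is a number $\phi=\varphi_1+o(1)$ such that $0\le q<\phi-\sigma_1\beta\gamma$ on $[0,t_1]$. Lemma \ref{lem:control} then gives $g^2\le\kappa\phi^2t_1$. Therefore
\[
g^4\int_{t_1}^Tu\le\kappa^2\phi^4\,t_1^2(T-t_1)\le\frac4{27}\kappa^2\phi^4T^3,
\]
which proves the lower bound on $\cR^*_\eps(T)$.

For the pause schedule in the statement, Lemma \ref{lem:pause} gives $u=1$ on $[t_1,T]$, and
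\[
t_1=\Big(\frac23+o(1)\Big)T,\qquad g^2=(1+o(1))\frac{\varphi_1^2\ell_*^2}{\sigma_1^2D}\,t_1=(1+o(1))\kappa\varphi_1^2t_1 .
\]
On $[t_1,T]$ we also have $\partial_tr_0=-\sigma_0^2\eps^{-1}(r_0+O(g))$, so $r_0(T)=O(g)$. Substituting into \eqref{eq:expand} completes the proof.
\end{proof}

\begin{proof}[Proof of Remark \ref{rmk:compare}]
Let $u=v=1$ and $T=c\eps^{1/4}$. Since $\eps\beta^2-\gamma^2=\eps\beta_0^2$ and $\beta\gamma\le C$, we have $\beta\gamma^2\le C\eps^{1/4}$ on $[0,t_1\wedge T]$. If $t_1<T$, then $g\asymp\eps^{1/4}$ and $N\le C\eps^{-1/4}$, so Lemma \ref{lem:pin} applies for $c$ small. In both cases $\norm a\norm s^2\le C\eps^{1/4}$ at time $T$, and we use \eqref{eq:risk}.

For the second schedule, $a$ is bounded whenever $s$ moves, so $\norm s\le Ct$ for small $t$. By \eqref{eq:energy}, $\ov{|a|s^2}\le C(1+\sqrt{t/\eps})\,t^2$, which tends to zero if $t=o(\eps^{1/5})$.
\end{proof}

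\subsection{Learning the components of any degree}

\begin{proof}[Proof of Theorem \ref{thm:pause}]
The constants in this proof do not depend on $\lambda$, and $\eps$ is small depending on $\lambda$. By Lemma \ref{lem:pause} and \eqref{eq:t1}, we have $u=v=1$ after $t_1$, and
\[
g\asymp\lambda^{-1}\eps^{1/(2k+2)},\qquad t_1\le Cg^2,\qquad\norm{a(t_1)}\le C/g,\qquad\norm{s(t_1)-gx}=o(g).
\]
The functions $1,x,\dots,x^k$ are linearly independent in $L^2(P)$. So there is $\delta\in(0,1)$ such that the Gram matrix of $1,f,\dots,f^k$ has smallest eigenvalue at least $c$ whenever $\norm{f-x}\le\delta$.

Fix $\tau\in(0,1)$, and consider times in $[t_1,t_1+\tau g^2]$, as long as $\norm{s-gx}\le\delta g$. With $\Phi=\sum_{j\le k}g^j|r_j|+g^{k+1}$, we have
\[
\norm{V(s)}+g\norm{W(s)}\le C\Phi,\qquad\Phi\le C\big(\norm{V(s)}_2+g^{k+1}\big),
\]
where the second inequality uses the Gram matrix. By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
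\begin{equation}\label{eq:Phi}
\int_{t_1}^t\Phi^2\le C(\eps+g^{2k+4})\le C\eps,\qquad\int_{t_1}^t\Phi\le Cg\sqrt{\tau\eps}.
\end{equation}
Since $g^2/\sqrt\eps\to\infty$, integrating \eqref{eq:flow} gives successively
\[
\norm a\le\frac Cg+Cg\sqrt{\frac\tau\eps}\le Cg\sqrt{\frac\tau\eps},\qquad\norm{s-s(t_1)}\le Cg\sqrt{\frac\tau\eps}\cdot\frac1g\int_{t_1}^t\Phi\le C\tau g .
\]
We choose $\tau$, independently of $\lambda$, so that $C\tau\le\delta/2$. The estimates then hold on the whole interval.

By \eqref{eq:Phi}, at some time in this interval $\Phi^2\le C\eps/g^2$, and hence
\[
\sum_{j\le k}r_j^2\le C\eps\,g^{-2k-2}\le C\lambda^{2k+2}.
\]
For $j>k$ we have $|r_j-\varphi_j|\le\sigma_j\norm a\norm s^{k+1}\le C\sigma_jg^{k+2}/\sqrt\eps$, and $g^{k+2}/\sqrt\eps\to0$. This proves the theorem for $\lambda$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
On a finite support, the supremum norm is at most $C\norm\cdot_2$. By \eqref{eq:energy} and \eqref{eq:risk}, every schedule satisfies $\cR(t)\ge\cR_k-C(1+\sqrt{t/\eps})\,t^{k/2}$ for small $t$. Hence $T_\eps(R)\ge c\eps^{1/(k+1)}$. The upper bound is in Corollary \ref{cor:main}.
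\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
We add a small group of neurons with large labels. After the pause, they are stretched until their overlaps cover an interval of fixed length. The density of this group is chosen so that the stretched part is too light to alter $r_2$ much, but heavy enough for the outer layer to use it.

\smallskip\noindent\textbf{The initial condition.}
Let $P_0$ be the label law of $a^0_{init}$, supported in $[-M,M]$. For a large $m$ and a small $p$, set
\[
P=(1-p)\tilde P_0+pP_1,\qquad dP_1(x)=\tfrac72(m-x)^{5/2}\,\mathbf 1_{[m-1,m]}(x)\,dx .
\]
Here $\tilde P_0$ is the image of $P_0$ under the increasing affine map for which $P$ has mean zero and variance one. For fixed $m$, this map tends to the identity as $p\to0$. We may thus assume that $p\le1/2$, that $\tilde P_0$ has standard deviation at least $1/2$, and that its support $J$ lies in $[-M-1,M+1]$.

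Let $a_{init}$ have label law $P$, and the same mean and variance as $a^0_{init}$. A piecewise continuous choice is obtained by concatenating affine images of $a^0_{init}$ and of the quantile function of $P_1$. Its law tends to that of $a^0_{init}$ as $p\to0$, and $\cR(0)$ does not depend on $m$ or $p$.

We will choose a small $\nu\in(0,1/2)$, then $m\ge\nu^{-2}$ large, then $p$ small, and finally let $\eps\to0$. Constants denoted by $C$ or implicit in $O(\cdot)$ do not depend on $\nu,m,p$. Constants $C_m$ may depend on $\nu$ and $m$, but not on $p$.

\smallskip\noindent\textbf{Change of time and scale.}
We start with $\Pi(\eps^{-1/6},1)$. By Lemma \ref{lem:pause}, $t_1\le2\eps^{1/3}$ and $g^3\asymp\sqrt\eps$. After $t_1$ we keep $u=v=1$, and only follow the labels in $J\cup[m-1,m]$. Put $B=\sqrt\eps\,a/g$ and $S=s/g$. By \eqref{eq:L3} and \eqref{eq:t1}, at time $t_1$,
\[
(B,S,B_x,S_x)=(0,x,0,1)+o(1),\qquad r_2=\varphi_2+o(1).
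\]
We use the time $\theta=\int_{t_1}^t\sigma_2r_2g/\sqrt\eps$, and stop at the first value $\theta_*$ at which one of the following occurs:
\[
\text{(i) }\theta=\frac2m,\qquad\text{(ii) }r_2=\frac{\varphi_2}2,\qquad\text{(iii) }\max_J\big(|B|+|S-x|\big)=\frac14,\qquad\text{(iv) }\max_{[m-1,m]}|s|=\nu .
\]
The corresponding original time $t_2$ is at most $C\eps^{1/3}$. Let $\alpha_j=\sigma_jr_jg^{j-2}/(\sigma_2r_2)$ for $j=0,1$, and $\alpha=|\alpha_0|+|\alpha_1|$. With dots denoting derivatives in $\theta$, Taylor's formula turns \eqref{eq:flow} and \eqref{eq:tangent} into
\begin{equation}\label{eq:BS}
\begin{aligned}
\dot B&=\alpha_0+\alpha_1S+S^2(1+O(s)),\\
\dot S&=B\big(\alpha_1+2S(1+O(s))\big),\\
\dot B_x&=\big(\alpha_1+2S(1+O(s))\big)S_x,\\
\dot S_x&=\big(\alpha_1+2S(1+O(s))\big)B_x+2B(1+O(s))S_x .
\end{aligned}
\end{equation}
We will show that the stop is caused by (iv).

\smallskip\noindent\textbf{Controlling the bulk.}
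By \eqref{eq:energy}, $\int_0^{\theta_*}\norm{\dot B}_2^2\,d\theta\le C\sqrt\eps/g^3\le C$. Under $\tilde P_0$, the function $S$ is bounded by $C$ and has standard deviation at least $1/4$. The first line of \eqref{eq:BS} therefore gives $\alpha\le C(1+\norm{\dot B}_2)$. Since $\theta_*\le2/m$, and $|\dot B|+|\dot S|\le C(1+\alpha)$ on $J$, we obtain
\begin{equation}\label{eq:bulk}
\int_0^{\theta_*}\alpha\,d\theta\le\frac C{\sqrt m},\qquad\max_J\big(|B|+|S-x|\big)\le\frac C{\sqrt m}.
\end{equation}
This excludes (iii) for $m$ large.

\smallskip\noindent\textbf{Controlling the large labels.}
Let $x\in[m-1,m]$. In the time $m\theta$, the vector $(B/m,S/m,B_x,S_x)$ solves a system of the form \eqref{eq:BS}, with coefficients $\alpha_0/m^2$ and $\alpha_1/m$ whose integrals in absolute value are at most $C/\sqrt m$. It starts within $1/m+o(1)$ of $(0,1,0,1)$, and $s=o(1)$ as long as it remains bounded. Without the terms $\alpha_j$ and $O(s)$, the solution from $(0,1,0,1)$ is
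\[
\Big(\frac{\tan z}{\sqrt2},\ \sec z,\ \frac{\tan z+z\sec^2z}{\sqrt2},\ (1+z\tan z)\sec z\Big),\qquad z=\sqrt2\,m\theta .
\]
Along it, the ratios $\chi=B/S$ and $\psi=B_x/S_x$ both tend to $\chi_0=1/\sqrt2$ as $z\uparrow\pi/2$. Fix $z_0<\pi/2$ at which $\sec z_0\ge5$ and both ratios are within $\nu/2$ of $\chi_0$. Put $\theta_0=z_0/(\sqrt2m)<1.2/m$. For $m$ large, Gr\"onwall's inequality shows that $|B|+|S|\le C_m$ up to time $\theta_0\wedge\theta_*$. If $\theta_0\le\theta_*$, it also shows that at time $\theta_0$,
\[
4m\le S\le C_m,\qquad1\le S_x\le C_m,\qquad|\chi-\chi_0|\le\nu,\qquad|\psi-\chi_0|\le\nu .
\]
On $[\theta_0,\theta_*]$, as long as $S\ge m$, $S_x>0$ and $\chi,\psi\in[1/2,1]$, the system \eqref{eq:BS} gives
\[
\dot\chi=S\big(1-2\chi^2+O(\nu)\big)+O(\alpha),\qquad\dot\psi=2S\big(1-\psi^2-\chi\psi+O(\nu)\big)+O(\alpha).
\]
The first equation implies $\partial_\theta|\chi-\chi_0|\le-S(|\chi-\chi_0|-C\nu)+C\alpha$. Since $\int\alpha\le C\nu$ by \eqref{eq:bulk}, we get $|\chi-\chi_0|\le C\nu$. As $1-\psi^2-\chi_0\psi=-(\psi-\chi_0)(\psi+\sqrt2)$, the same argument gives $|\psi-\chi_0|\le C\nu$. With $\Lambda=\sqrt2\int_{\theta_0}^\theta S$, the second and fourth lines of \eqref{eq:BS} now yield
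\[
\log\frac{S}{S(\theta_0)}=(1+O(\nu))\Lambda+O(\nu),\qquad\log\frac{S_x}{S_x(\theta_0)}=(2+O(\nu))\Lambda+O(\nu).
\]
For $\nu$ small, the conditions on $S,S_x,\chi,\psi$ therefore persist up to $\theta_*$, and
\begin{equation}\label{eq:stretch}
C_m^{-1}S^{1.9}\le S_x\le C_mS^{2.1}\qquad\text{on }[\theta_0,\theta_*].
\end{equation}
Moreover $\dot\Lambda=\sqrt2S\ge4me^{\Lambda/2}$, which forces $\theta_*-\theta_0\le1/(2m)$. This excludes (i).

By \eqref{eq:stretch}, $-\partial_x(S^{-0.9})\ge1/C_m$. Integrating from $x$ to $m$, we find
\begin{equation}\label{eq:profile}
|B|+|S|\le C_m(m-x)^{-10/9},
\end{equation}
a bound which also holds before $\theta_0$. Its cube is $P_1$-integrable, because $\frac52-\frac{10}3>-1$. Together with \eqref{eq:bulk}, this gives
\begin{equation}\label{eq:moment}
\ov{|a|s^2}=\frac{g^3}{\sqrt\eps}\,\ov{|B|S^2}\le\frac C{\sqrt m}+C_mp .
\end{equation}
This excludes (ii) for $m$ large and $p$ small. Hence (iv) occurs, and necessarily $\theta_*>\theta_0$.

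By \eqref{eq:stretch} and \eqref{eq:profile}, the function $s(t_2,\cdot)$ increases on $[m-1,m]$ from $o(1)$ to $\nu$, with derivative at most $C_mg^{-1.1}$. A subinterval of $[m-1,m]$ of length $d$ has $P_1$-mass at least $d^{7/2}$. So for every fixed compact interval $H\subset(0,\nu)$ of positive length, there is $c_H>0$ independent of $\eps$ such that
\begin{equation}\label{eq:mass}
P\big(s(t_2,\cdot)\in H\big)\ge c_H\,g^{3.85}.
\end{equation}
This is much larger than $g^4\asymp\eps^{2/3}$.

\smallskip\noindent\textbf{Fitting the outer layer.}
After $t_2$ we set $u=1$ and $v=0$. The risk is then a convex quadratic function $F(a)$ on $L^2(P)$, and $\partial_ta=-\eps^{-1}\nabla F(a)$. For any $b\in L^2(P)$, convexity gives $\frac\eps2\partial_t\norm{a-a(t_2)-b}_2^2\le F(a(t_2)+b)-F(a)$. We integrate, and use that the risk is nonincreasing. With $e(y)=(\sigma_ky^k)_{k\ge0}$ and $r=(r_k)_{k\ge0}$, the result is
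\begin{equation}\label{eq:convex}
\cR(t_2+\eps^{1/3})\le\frac12\big\lVert r(t_2)-\ov{b\,e(s)}\big\rVert_{\ell^2}^2+\frac12\eps^{2/3}\norm b_2^2 .
\end{equation}
By \eqref{eq:moment}, we have $|r_k(t_2)|\le\varphi_k+C\sigma_k$ for all $k$, so $r(t_2)$ stays in a compact subset of $\ell^2$. It is therefore enough to consider a sequence $\eps\to0$ along which $r(t_2)$ converges to some $r^\infty$.

The vectors $e(y)$, $0<y<\nu$, span a dense subspace of $\ell^2$. Indeed, a vector orthogonal to all of them defines a power series vanishing on an interval, and no $\sigma_k$ is zero. Given $\eta>0$, choose a finite sum $\sum_id_ie(y_i)$ within distance $\eta$ of $r^\infty$. Choose intervals $H_i$ around the points $y_i$, independent of $\eps$, and set
\[
b=\sum_id_i\,\frac{\mathbf 1\{s\in H_i\}}{P(s\in H_i)} .
\]
If the intervals are short enough, then $\ov{b\,e(s)}$ is within $2\eta$ of $r^\infty$, by continuity of $e$. By \eqref{eq:mass}, $\eps^{2/3}\norm b_2^2\to0$. Thus \eqref{eq:convex} gives $\limsup\cR(t_2+\eps^{1/3})\le2\eta^2$, and $\eta$ is arbitrary. The matching lower bound on $T_\eps(R)$ is Theorem \ref{thm:quad}(a).
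\end{proof}

\appendix
\section{An optimal control problem for the idealized system}\label{app}

The following lemma says that, since $\beta$ cannot decrease, the fastest way to bring $\gamma$ to a given value is to keep $\beta$ constant.

\begin{lem}\label{lem:control}
Let $\phi>0$, and let $\beta>0$ and $\gamma$ be nondecreasing Lipschitz functions on $[0,T]$ with $\gamma(0)=0$. Suppose that $\sigma_1\beta\gamma<\phi$ on $[0,T]$, and that $\partial_t\gamma\le\sigma_1\beta(\phi-\sigma_1\beta\gamma)$ almost everywhere. Then $\gamma(T)^2\le\kappa\phi^2T$.
\end{lem}

\begin{proof}
We may assume that $g=\gamma(T)>0$. Put $y=\gamma/g\in[0,1]$ and $\ell=\sigma_1\beta g/\phi$. Both are nondecreasing, and $0<\ell\le\ell(T)<1$. The differential inequality reads
\[
F(\ell,y)\,\partial_ty\le\frac{\phi^2}{g^2},\qquad\text{where }F(\ell,y)=\frac1{\ell(1-\ell y)}=\frac1\ell+\frac y{1-\ell y}.
\]
For fixed $\ell$, we have $\int_0^1F(\ell,y)\,dy=\ell^{-2}\log\frac1{1-\ell}$. By \eqref{eq:kappa}, this has its minimum $1/\kappa$ at the interior point $\ell_*$. Hence the function
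\[
\Psi(y)=\int_0^y\partial_\ell F(\ell_*,y')\,dy'=\int_0^y\Big(\frac{y'^2}{(1-\ell_*y')^2}-\frac1{\ell_*^2}\Big)dy'
\]
vanishes at $0$ and at $1$. It is convex, so $\Psi\le0$ on $[0,1]$. Since $F$ is convex in $\ell$, an integration by parts gives
\[
\frac{\phi^2T}{g^2}\ge\int_0^T\Big(F(\ell_*,y)+(\ell-\ell_*)\Psi'(y)\Big)\partial_ty\,dt=\frac1\kappa-\int_0^T\Psi(y)\,\partial_t\ell\,dt\ge\frac1\kappa .\qedhere
\]
\end{proof}

\end{document}
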